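\documentclass[runningheads]{llncs}
\usepackage{hyperref}
\usepackage{amsmath, amssymb}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\med}{med}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Equilibria of Stablecoin Governance with Endogenous Collateral and Attack Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stablecoin Governance with Endogenous Collateral}
\institute{}
\maketitle

\begin{abstract}
We solve the one-period game of Huo et al.\ between stablecoin governors and a representative vault, extended so that the vault also decides how much collateral to expose to a governance attack. Those authors left this decision open. In our extension, unlocked collateral earns the outside utility pro rata, the vault only takes positions that are not worth attacking, and ties favor the governors. For every collateral return with finite mean and a positive continuous density, we determine when stablecoins are issued and find all equilibria in that case. The equilibrium fee is the median of three explicit numbers. When the fee needed to deter an attack lies in an explicit window, there is a continuum of equilibrium interest rates. Outside the window, uniqueness holds for all parameters with issuance if and only if the generalized failure rate of the return satisfies a monotonicity condition, which every log-normal law meets. Without attacks, this replaces the three assumptions of the earlier uniqueness theorem by one necessary inequality. With attacks, it gives an exact security criterion and shows that governors can profit from being attackable.
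\end{abstract}

\section{Introduction}

The governors of a non-custodial stablecoin set the interest rate that borrowers pay, and they control the contracts that hold the borrowers' collateral. Interest income gives them a reason to leave the collateral alone, and the collateral gives them a reason to take it. A borrower who understands this can protect itself in two ways: it can pay more in fees, or it can deposit less. The governors know this when they choose the rate. We ask which rates, issuance levels and deposits result, and when they are unique.

{\it Related work.}
Klages-Mundt et al.\ \cite{klages2020} formulated stablecoin governance as a capital structure problem. One of their formulations, stated but not solved, lets the vault choose its locked collateral. See \cite{gudgeon2020,werner2021} for the attacks that motivate it. Huo, Klages-Mundt, Minca, M\"unter and Wind \cite{huo2021} adapted that framework to log-normal returns and fixed collateral. Their Theorem~1 gives a unique equilibrium of the game without attacks, under upper bounds on the volatility ($\sigma<2\phi(0)\approx0.8$), on the collateral factor and on the outside utility. They then test this equilibrium against an attack, and pose the choice of locked collateral as an open problem. Dynamic issuance \cite{davernas2022} and fee setting under the threat of a fork \cite{hajjar2024} have been studied in different models.

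The closest mathematics comes from supply chains. After a change of variables, the game without attacks is the wholesale price game of Lariviere and Porteus \cite{lariviere2001} with a price-dependent cap on orders. They showed that an increasing generalized failure rate makes the leader's profit unimodal, and they also considered an outside option for the follower; see further \cite{lariviere2006,cesa2022}. We borrow their use of the failure rate and of quantity as the leader's variable, and our attack-free Corollary~\ref{cor:free} is close to their analysis. That analysis does not cover attacks, where the follower makes two choices tied together by a constraint on the leader's revenue. Our relaxation of the follower's problem to a first-order inequality is in the spirit of Rogerson \cite{rogerson1985}. The idea that a stream of rents can deter a one-time theft is found in Klein and Leffler \cite{klein1981} and, for blockchains, in Budish \cite{budish2025}.

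{\it Non-custodial stablecoins.}
We have in mind systems such as Maker. A vault locks an exogenous collateral asset (COL), mints stablecoins (STBL) up to a fixed fraction of its value, and invests the proceeds. It pays interest to the holders of governance tokens (GOV). Stablecoins trade below par to the extent that the collateral may fail to cover the debt.

{\it Incentive compatibility.}
Following \cite{klages2020,huo2021}, a system has \emph{incentive security} if all parties are willing to keep taking part once profitable attacks are taken into account. Here this means that some equilibrium has positive fee revenue and no attack.

{\it This paper.}
Section~\ref{sec:model} adds the choice of locked collateral to the one-period, one-vault game of \cite{huo2021}. The outside option is pro rata, ties favor GOV, and the return has any positive continuous density with finite mean. Section~\ref{sec:analysis} leads to Theorem~\ref{thm:main}, which decides when an equilibrium with positive revenue exists and lists all such equilibria. It identifies a window of parameters in which uniqueness fails for every return law. It also gives the necessary and sufficient condition on the law for uniqueness everywhere outside the window. The theorem of \cite{huo2021} is the case with log-normal returns, no attack and no binding constraint. Section~\ref{sec:attack} draws the consequences for security.

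\section{Model}\label{sec:model}

Table~\ref{tab} lists the components. We write $X=e^R$ for the gross return on COL. Throughout, $X$ has finite mean $m$ and a density $f$ that is positive and continuous on $(0,\infty)$.

\begin{table}\centering
\caption{Model components}\label{tab}
\begin{tabular}{|l|l|}
\hline
Variable & Definition\\
\hline
$\bar N>0$, $N$ & Value of COL owned by the vault, and of COL locked\\
$F$, $B$ & Face value of STBL issued, and its unit price\\
$\delta\ge0$ & Interest rate chosen by GOV\\
$b>0$ & Rate earned on the proceeds of issuance\\
$\beta>0$ & Collateral factor\\
$u\ge m\bar N$ & Utility of using all COL outside the system\\
$\gamma\in[0,1]$ & Share of locked COL that an attacker can take\\
$\zeta\in(0,1]$ & Share of GOV tokens held by the attacker\\
$\alpha\ge0$ & Outside cost of an attack\\
$r\in[0,1)$ & Discount factor for future fees\\
\hline
\end{tabular}
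\end{table}

GOV moves first. It chooses $\delta$ to maximize its revenue $G=F(e^\delta-1)$. The vault then solves
\begin{align}
\max_{N,F}\quad & U=\Big(1-\frac N{\bar N}\Big)u+mN+F\big(B(e^b-1)-(e^\delta-1)\big)\nonumber\\
\text{s.t.}\quad & 0\le N\le\bar N,\qquad 0\le F\le\beta N,\label{eq:cap}\\
& B=\E\Big[\min\Big(1,\frac{NX}F-(e^\delta-1)\Big)\Big],\label{eq:price}\\
& \alpha+\zeta\,\frac{F(e^\delta-1)}{1-r}\ge\gamma mN,\label{eq:secure}
\end{align}
with $FB=0$ when $F=0$. Constraint \eqref{eq:secure} is the no-attack condition of \cite{huo2021}. As there, a system that is worth attacking is abandoned, so the vault considers only positions satisfying \eqref{eq:secure}. The first term of $U$ is our addition: unlocked collateral earns its share of the outside utility. Staying out ($N=F=0$) is always feasible and gives $u$, so the participation constraint is built in. The bound $u\ge m\bar N$ says that the vault can simply hold its collateral.

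An \emph{equilibrium} is a triple $(\delta,N,F)$ that maximizes $G$ among triples in which $(N,F)$ is a best response to $\delta$. Ties thus favor GOV, in line with the weak participation inequality of \cite{huo2021}. An equilibrium is \emph{active} if $G>0$.

When $\gamma=0$, both $U-u$ and $G$ scale linearly with $(N,F)$. Active equilibria then have $N=\bar N$ and are those of the attack-free game in \cite{huo2021}. In that game a value $u<m\bar N$ has the same effect as $u=m\bar N$, so our bound on $u$ loses nothing.

\paragraph{Expected collateral shortfall.}
For $k\ge0$ let
\[
S(k)=\mathbb P(X>k),\quad \rho(k)=kS(k),\quad L(k)=\E[X\mathbf 1_{X\le k}],\quad M(k)=\E[\min(X,k)],
\]
so that $M=L+\rho$. If the debt due is $Fe^\delta=kN$, the expected shortfall is the put value $\E[Fe^\delta-NX]_+=N(k-M(k))$, as in \cite{black1973,merton1974}. For $R\sim\mathcal N(\mu,\sigma^2)$ and $z=(\log k-\mu)/\sigma$, we have $S(k)=\Phi(-z)$ and $L(k)=m\Phi(z-\sigma)$.\footnote{The put formula in \cite{huo2021} corresponds to $\mu=-\sigma^2/2$, while the mean $e^{\sigma^2/2}$ used there corresponds to $\mu=0$. The mean affects only the constants $\eta$ and $\kappa$ below. Our results therefore cover either convention, as well as the formulas of \cite{huo2021} as printed.}

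\paragraph{Vaults' Perspective.}
Define the constants
\[
\theta=1-e^{-b},\qquad \eta=\frac{u/\bar N-m}{e^b-1},\qquad \kappa=\frac{\gamma m(1-r)}{\zeta\theta},\qquad a=\frac{\alpha(1-r)}{\zeta\theta\bar N}.
\]
Here $\eta$ is the opportunity cost of locking collateral, $\kappa$ is the gain from an attack and $a$ is its outside cost, all in the same units. For $N>0$ put
\[
n=\frac N{\bar N},\qquad k=\frac{Fe^\delta}N,\qquad w=\frac{1-e^{-\delta}}\theta,\qquad t=wk=\frac{F(e^\delta-1)}{\theta N}.
\]
We call $t$ the \emph{fee}. It is the rescaled interest paid per unit of locked collateral. The original variables are recovered from
\begin{equation}\label{eq:recover}
\delta=\log\frac k{k-\theta t},\qquad N=n\bar N,\qquad F=N(k-\theta t).
\end{equation}
By \eqref{eq:price}, $FB=N(M(k)-\theta t)$. Since $\theta e^b=e^b-1$, we obtain
\begin{equation}\label{eq:U}
U-u=(e^b-1)\bar N\cdot n\,\big(M(k)-t-\eta\big).
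\end{equation}
The bound $F\le\beta N$ becomes $k\le\beta+\theta t$, and \eqref{eq:secure} becomes $n(\kappa-t)\le a$. The largest share that can safely be locked at fee $t$ is therefore
\begin{equation}\label{eq:nu}
\nu(t)=\begin{cases}1,&t\ge t_0,\\ a/(\kappa-t),&t<t_0,\end{cases}\qquad\text{where } t_0=\kappa-a.
\end{equation}
Thus $t_0$ is the fee that deters an attack on the whole endowment.

\paragraph{GOV's Perspective.}
GOV chooses $w\in[0,1/\theta)$, which fixes the ratio $t/k$, and earns
\begin{equation}\label{eq:G}
G=\theta\bar N\cdot nt.
\end{equation}

\section{Stackelberg Equilibrium Analysis}\label{sec:analysis}

We first replace the two-level game by a single maximization. Derivatives are collected in Appendix~\ref{app:der} and proofs in Appendix~\ref{app:proofs}. For a pair $(k,t)$ of positive numbers and $q\in(0,\infty]$, with $1/\infty=0$, consider
\begin{align}
&k\le\beta+\theta t,\tag{C}\\
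&M(k)-t\ge\eta,\tag{P}\\
&\rho(k)-t+\frac tq\big(L(k)-\eta\big)\ge0.\tag{I$_q$}
\end{align}
The first two are the collateral and participation constraints. Condition (I$_\infty$) says that the vault does not gain by issuing slightly less. Condition (I$_\kappa$) says the same when issuing less also forces it to withdraw collateral.

Call $(k,t)$ \emph{admissible} if $\nu(t)>0$, conditions (C) and (P) hold, and
\[
\text{(I$_\infty$) holds if $t>t_0$,}\qquad\text{(I$_\kappa$) holds if $t\le t_0$.}
\]

\begin{proposition}[Reduction]\label{prop:reduce}
If no pair is admissible, every best response to every rate gives $G=0$. If $t$ attains a maximum $t^\ast$ over admissible pairs, the equilibria are exactly the admissible pairs with $t=t^\ast$, together with $n=\nu(t^\ast)$.
\end{proposition}

\subsection{The Largest Fee w/o Incentive Constraint}

Constraints (C) and (P) alone put a ceiling on the fee.

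\begin{proposition}[Fee ceiling]\label{prop:ceiling}
If $M(\beta)\le\eta$, no pair satisfies {\rm(C)} and {\rm(P)}. If $M(\beta)>\eta$, the equation
\begin{equation}\label{eq:that}
M(\beta+\theta\hat t)=\hat t+\eta
\end{equation}
has a unique root $\hat t>0$. Put $\hat k=\beta+\theta\hat t$. Then {\rm(C)} and {\rm(P)} imply $t\le\hat t$ and $k\le\hat k$, and at $t=\hat t$ they hold exactly when $k=\hat k$. If $L(\hat k)\le\eta$, the pair $(\hat k,\hat t)$ also satisfies {\rm(I$_q$)} for all $q\in[\hat t,\infty]$.
\end{proposition}

At $(\hat k,\hat t)$ the vault borrows to the limit and pays its whole surplus to GOV.

\subsection{The Largest Fee w/ Incentive Constraint}

Suppose that $M(\beta)>\eta$, $L(\hat k)>\eta$ and $q\in(\hat t,\infty]$. On $[0,\hat k]$ we have $L-\eta\le M-\eta\le\hat t<q$. Hence (I$_q$) is equivalent there to
\begin{equation}\label{eq:tau}
t\le\tau_q(k):=\frac{\rho(k)}{1-(L(k)-\eta)/q}.
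\end{equation}
Let $k_\eta\in[0,\hat k)$ be the solution of $L(k_\eta)=\eta$.

\begin{lemma}[Governance choice]\label{lem:choice}
In this setting, $k-\theta\tau_q(k)=\beta$ has a unique root $k_\beta(q)$ in $(k_\eta,\hat k)$. Let $T(q)$ be the maximum of $\tau_q$ on $[k_\eta,k_\beta(q)]$, and let $K(q)$ be the set of maximizers. The pairs that maximize $t$ subject to {\rm(C)}, {\rm(P)} and {\rm(I$_q$)} are exactly $(k,T(q))$ with $k\in K(q)$. Moreover $0<T(q)<\hat t$, and both $T$ and $k_\beta$ are nonincreasing in $q$.
\end{lemma}

In the remaining cases with $M(\beta)>\eta$, namely $L(\hat k)\le\eta$ or $0\le q\le\hat t$, we set $T(q)=\hat t$ and $K(q)=\{\hat k\}$. Then $T$ is nonincreasing on $[0,\infty]$. The two fees that matter besides $t_0$ are
\begin{equation}\label{eq:t12}
t_1=T(\infty)\ \le\ t_2=T(\kappa).
\end{equation}

Nothing so far restricts the shape of the return distribution. Uniqueness depends on the generalized failure rate $g(k)=kf(k)/S(k)$, which is the hazard rate of $R$ at $\log k$.

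\begin{assumption}\label{ass}
The function $\max(g,1)$ is nondecreasing, and there is no nondegenerate interval on which $g$ equals a constant that is at least $1$.
\end{assumption}

This holds whenever $g$ is strictly increasing, and in particular for every log-normal law (Appendix~\ref{app:der}). It allows $g$ to oscillate freely below level $1$ before it first exceeds that level.

\begin{lemma}[Single peak]\label{lem:peak}
Let $Q_s=\rho+sL$. Under Assumption~\ref{ass}, $Q_s$ is strictly quasi-concave on $(0,\infty)$ for every $s\in[0,1]$. In the setting of Lemma~\ref{lem:choice}, $\tau_q$ then has a unique maximizer $k^\circ(q)$ on $[0,\hat k]$, which either equals $\hat k$ or solves $g(k)(1-\tau_q(k)/q)=1$, and
\begin{equation}\label{eq:median}
K(q)=\big\{\med\{k_\eta,\,k^\circ(q),\,k_\beta(q)\}\big\},
\end{equation}
where $\med$ denotes the median. If Assumption~\ref{ass} fails, there are $s\in[0,1)$ and $0<k_1<k_2$ with $Q_s(k_1)=Q_s(k_2)=\max_{[k_1,k_2]}Q_s$.
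\end{lemma}

We can now describe all active equilibria. They are given in the variables $(n,k,t)$, and \eqref{eq:recover} converts them to $(\delta,N,F)$.

\begin{theorem}\label{thm:main}
Let $X$ have finite mean and a positive continuous density on $(0,\infty)$.
\begin{enumerate}
\item[{\rm(a)}] An active equilibrium exists if and only if $M(\beta)>\eta$ and, in addition, $\alpha>0$ or $\kappa\le\hat t$. In that case every equilibrium has
\[
t=t^\ast:=\med\{t_1,\,t_0,\,t_2\},\qquad n=\nu(t^\ast),
\]
and exactly one of the following holds.
\begin{itemize}
\item[{\rm(i)}] \emph{Slack:} $t_0<t_1$. Then $n=1$, and the equilibrium values of $k$ form the set $K(\infty)$.
\item[{\rm(ii)}] \emph{Deterrence:} $t_1\le t_0<t_2$. Then $n=1$, and the equilibrium values of $k$ are those for which $(k,t_0)$ satisfies {\rm(C)}, {\rm(P)} and {\rm(I$_\kappa$)}. There is a continuum of equilibrium interest rates.
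\item[{\rm(iii)}] \emph{Rationing:} $t_2\le t_0$. Then the equilibrium values of $k$ form the set $K(\kappa)$, and $n=a/(\kappa-t_2)<1$ if $t_2<t_0$.
\end{itemize}
\item[{\rm(b)}] Under Assumption~\ref{ass}, the equilibrium is unique in regimes {\rm(i)} and {\rm(iii)}. In regime {\rm(ii)} the equilibrium rates form a compact interval. GOV is indifferent among them, and the vault strictly prefers the lowest.
\item[{\rm(c)}] If Assumption~\ref{ass} fails, then for every $b>0$ there are values of $\beta>0$, $u$ and the attack parameters that lie in regime {\rm(i)} or {\rm(iii)} and admit at least two active equilibria.
\end{enumerate}
\end{theorem}

Setting $\gamma=0$ gives the direct comparison with \cite{huo2021}. Under Assumption~\ref{ass}, let $k^\ast$ be the unique maximizer of $\rho$.

\begin{corollary}[No attack]\label{cor:free}
Let $\gamma=0$ and let Assumption~\ref{ass} hold. An active equilibrium exists if and only if $M(\beta)>\eta$, and it is then unique. If $L(\hat k)\le\eta$, it has $F=\beta\bar N$ and $e^\delta=1+\theta\hat t/\beta$. Otherwise
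\[
e^{-\delta}=1-\theta S(k),\qquad F=\bar Nke^{-\delta},\qquad k=\med\{k_\eta,\,k^\ast,\,k_\beta(\infty)\}.
\]
The pair $(k^\ast,\rho(k^\ast))$ is the equilibrium if and only if
\begin{equation}\label{eq:interior}
L(k^\ast)\ge\eta\qquad\text{and}\qquad k^\ast\big(1-\theta S(k^\ast)\big)\le\beta.
\end{equation}
For $R\sim\mathcal N(\mu,\sigma^2)$ with any $\sigma>0$, we have $k^\ast=e^{\mu+\sigma z^\ast}$, where $z^\ast$ is the unique root of $\phi(z)=\sigma\Phi(-z)$.
\end{corollary}

Substituting $\Phi(z)=(e^{b-\delta}-1)/(e^b-1)$ turns the last equation into the one that defines $\delta^\ast$ in \cite{huo2021}. So $(k^\ast,\rho(k^\ast))$ is the equilibrium of their Theorem~1. The first inequality in \eqref{eq:interior} is their Assumption~3. The second reads $\delta_\beta\le\delta^\ast$ in their notation. They impose it, in strict form, in their Proposition~3, and it is needed in their theorem too. Their Assumptions~1 and~2 can be dropped, and the corollary also gives the equilibrium when \eqref{eq:interior} fails.

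\section{Governance attack vector}\label{sec:attack}

Suppose that the system is viable without attacks, that is, $M(\beta)>\eta$. By Theorem~\ref{thm:main}, any positive outside cost $\alpha$ then sustains an active equilibrium, though perhaps with little collateral locked. Security becomes a real restriction when attacks are free, or when the vault cannot split its endowment. The results of this section do not need Assumption~\ref{ass}.

\begin{corollary}[Incentive security]\label{cor:secure}
\begin{enumerate}
\item[{\rm(a)}] Let $\alpha=0$ and $\gamma>0$, and put $y=\gamma m(1-r)/\zeta$. An active equilibrium exists if and only if
\begin{equation}\label{eq:criterion}
(e^b-1)\,\E[\min(X,\beta+y)]\ \ge\ e^by+u/\bar N-m.
\end{equation}
\item[{\rm(b)}] Let $\alpha\ge0$, $M(\beta)>\eta$ and $t_0>0$, and restrict the vault to $N\in\{0,\bar N\}$. An active equilibrium exists if and only if $t_0\le\hat t$, and its fee is $\max(t_1,t_0)$.
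\end{enumerate}
\end{corollary}

The security condition in \cite[Eq.~(11)]{huo2021} is $t_0\le t_1$. It is exact when issuance is held at the attack-free best response, as it is there. A vault that sees the effect of its own fees on \eqref{eq:secure} may instead borrow more in order to keep GOV honest. This moves the threshold from $t_1$ to $\hat t$, a strict increase whenever $L(\hat k)>\eta$. For log-normal returns and $\eta=0$,
\begin{equation}\label{eq:ratio}
\lim_{\beta\to\infty}\frac{\hat t}{t_1}=\frac{\sigma}{\phi(\sigma-z^\ast)}\ \ge\ \sigma\sqrt{2\pi}.
\end{equation}
At $\sigma=2\phi(0)$ this limit is $2e^{1/\pi}\approx2.75$.

The additional fees go to GOV, which therefore need not want a safer protocol.

\begin{corollary}[Revenue and vulnerability]\label{cor:hump}
Let $M(\beta)>\eta$. Vary $\kappa$ with $\theta,\beta,\eta,a$ and the law of $X$ fixed, and put $\bar\kappa=\sup\{\kappa:\kappa-a\le T(\kappa)\}$. Equilibrium revenue equals $\theta\bar Nt_1$ on $[0,t_1+a]$ and $\theta\bar N(\kappa-a)$ on $[t_1+a,\bar\kappa)$. On $(\bar\kappa,\infty)$ it is nonincreasing and tends to $0$. If the vault has $U>u$ in some equilibrium without attacks, then $\bar\kappa>t_1+a$. In that case GOV earns strictly more for $\kappa\in(t_1+a,\bar\kappa)$ than it does when attacks are impossible.
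\end{corollary}

\section{Conclusion}

We have found all active equilibria of the one-period governance game in which a vault chooses both its issuance and its locked collateral. As attacks become more attractive, the vault first ignores them, then pays to deter them, and finally withdraws collateral. The middle stage, when it occurs, leaves the interest rate indeterminate. Assumption~\ref{ass} is exactly what uniqueness for all parameters requires in the other two.

For designers, the secure region can be larger than the attack-free equilibrium suggests. The vault pays for the difference, however, and safeguards that lower $\kappa$ can reduce the revenue of the governors who must approve them. Our analysis relies on a single risk-neutral vault and on an attacker who decides before the return is realized. It does not cover heterogeneous vaults or attacks timed after a price move.

\appendix

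\section{Derivative Analysis}\label{app:der}

\subsection{Collateral Sensitivities}
We have $M'=S$, $M''=-f$ and $L'=kf$. Thus $M$ and $L$ increase strictly from $0$ to $m$, $M$ is strictly concave, and $M(k)<k$ for $k>0$. The function $\rho=M-L$ is positive on $(0,\infty)$ and tends to $0$ at both ends. Since $Q_s=M-(1-s)L$,
\begin{equation}\label{eq:dQ}
Q_s'(k)=S(k)\big(1-(1-s)g(k)\big).
\end{equation}
For a log-normal law, with $z=(\log k-\mu)/\sigma$,
\begin{equation}\label{eq:mills}
\frac1{\sigma g(k)}=\frac{\Phi(-z)}{\phi(z)}=\int_0^\infty e^{-zx-x^2/2}\,dx.
\end{equation}
Hence $g$ increases strictly from $0$ to $\infty$, and Assumption~\ref{ass} holds.

\subsection{Vault Objective Sensitivities}
Fix $w>0$. The vault's rescaled surplus per unit locked is $\pi(t)=M(t/w)-t-\eta$, and $\pi''<0$. Let $J(t)=(\kappa-t)\pi'(t)+\pi(t)$. With $k=t/w$, and with $\kappa>0$ in the second identity,
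\begin{equation}\label{eq:pi}
t\,\pi'(t)=\rho(k)-t,\qquad \frac t\kappa\,J(t)=\rho(k)-t+\frac t\kappa\big(L(k)-\eta\big).
\end{equation}
So (P), (I$_\infty$) and (I$_\kappa$) say that $\pi(t)\ge0$, $\pi'(t)\ge0$ and $J(t)\ge0$, respectively. For $0<t<\kappa$,
\begin{equation}\label{eq:J}
\frac d{dt}\,\frac{\pi(t)}{\kappa-t}=\frac{J(t)}{(\kappa-t)^2},\qquad J'(t)=(\kappa-t)\pi''(t)<0.
\end{equation}

\subsection{GOV Objective Sensitivities}
In the setting of Lemma~\ref{lem:choice}, let $0\le k\le\hat k$. From $\rho+L-\eta\le\hat t<q$ we get $\tau_q<q$. Rearranging and differentiating $\tau_q\cdot(1-(L-\eta)/q)=\rho$ gives
\begin{align}
M(k)-\eta-\tau_q(k)&=\big(L(k)-\eta\big)\Big(1-\frac{\tau_q(k)}q\Big),\label{eq:sign}\\
\tau_q'(k)&=\frac{\tau_q(k)}k\Big[1-g(k)\Big(1-\frac{\tau_q(k)}q\Big)\Big]\qquad(k>0).\label{eq:dtau}
\end{align}
For any level $t$, with $s=t/q$,
\begin{equation}\label{eq:level}
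\tau_q(k)-t\ \text{ has the sign of }\ Q_s(k)-t-s\eta.
\end{equation}

\section{Proofs}\label{app:proofs}

\noindent\textbf{Proposition \ref{prop:reduce}}
\begin{proof}
The rate $\delta=0$ gives $G=0$, so take $w\in(0,1/\theta)$. By \eqref{eq:U}, the vault maximizes $n\pi(t)$ over $0\le t\le\bar t:=\beta w/(1-\theta w)$ and $0\le n\le\nu(t)$. Write $\Psi=\nu\pi$.

\emph{Step 1: if $(n,t)$ is a best response with $nt>0$, then $(t/w,t)$ is admissible.}
Feasibility gives (C) and $\nu(t)>0$. Staying out gives zero, so $\pi(t)\ge0$, which is (P). Therefore $(\nu(t),t)$ is also a best response, and $t$ maximizes $\Psi$ on $[0,t]$.

If $t>t_0$, then $\Psi=\pi$ near $t$, so $\pi'(t)\ge0$. If $t\le t_0$ and $a>0$, then $\Psi(y)=a\pi(y)/(\kappa-y)$ on $[0,t]$, so $J(t)\ge0$ by \eqref{eq:J}. If $t\le t_0$ and $a=0$, then $\nu(t)>0$ forces $t=\kappa$, and $J(t)=\pi(t)\ge0$. In each case \eqref{eq:pi} gives the required inequality.

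\emph{Step 2: if $(k,t)$ is admissible, then $w=t/k$ has a best response $(\nu(t'),t')$ with $t'\ge t$.}
By (P), $t\le M(k)<k$, so $w<1$ is a valid choice. By (C), $t\le\bar t$. We claim that $\Psi(y)\le\Psi(t)$ for $0\le y<t$.

If $t>t_0$, then $\pi'(t)\ge0$ and concavity give $\pi(y)\le\pi(t)$. Since $\pi(t)\ge0$ and $0\le\nu(y)\le1=\nu(t)$, the claim follows. If $t\le t_0$ and $a>0$, then $J(t)\ge0$ and \eqref{eq:J} show that $\Psi$ increases on $[0,t]$. If $t\le t_0$ and $a=0$, then $\Psi(y)=0\le\Psi(t)$.

The function $\Psi$ is continuous on $[t,\bar t]$. Let $t'$ maximize it there. By the claim, $t'$ maximizes $\Psi$ on $[0,\bar t]$, and $\Psi(t')\ge0$. Every feasible $(n,y)$ has $n\pi(y)\le\max(0,\Psi(y))\le\Psi(t')$. So $(\nu(t'),t')$ is a best response.

\emph{Step 3.}
The first assertion follows from Step 1. For the second, note that $t\nu(t)$ is strictly increasing wherever it is positive. By Step 1, every best response has $nt\le t^\ast\nu(t^\ast)$, and equality requires an admissible pair with $t=t^\ast$ and $n=\nu(t^\ast)$. Conversely, let $(k,t^\ast)$ be admissible. The fee $t'\ge t^\ast$ from Step 2 belongs to an admissible pair by Step 1, so $t'=t^\ast$. Thus $(\nu(t^\ast),t^\ast)$ is a best response to $w=t^\ast/k$, and it attains the bound.\qed
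\end{proof}

\noindent\textbf{Proposition \ref{prop:ceiling}}
\begin{proof}
Let
\begin{equation}\label{eq:h}
h(t)=M(\beta+\theta t)-t-\eta.
\end{equation}
Then $h'\le\theta-1<0$, so $h$ has a positive root, necessarily unique, exactly when $h(0)=M(\beta)-\eta>0$. Conditions (C) and (P) give $h(t)\ge M(k)-t-\eta\ge0$. As $t>0$, they force $h(0)>0$, $t\le\hat t$ and $k\le\hat k$. At $t=\hat t$ they read $k\le\hat k$ and $M(k)\ge M(\hat k)$, that is, $k=\hat k$. Finally $\hat t=\rho(\hat k)+L(\hat k)-\eta$, so the left side of (I$_q$) at $(\hat k,\hat t)$ equals $(1-\hat t/q)(\eta-L(\hat k))$.\qed
\end{proof}

\noindent\textbf{Lemma \ref{lem:choice}}
\begin{proof}
By \eqref{eq:sign}, $\tau_q(k_\eta)=M(k_\eta)-\eta$, and $\tau_q(k)<M(k)-\eta<k$ on $(k_\eta,\hat k]$. By \eqref{eq:dtau}, $\tau_q'(k)\le\tau_q(k)/k<1$ there. So $k-\theta\tau_q(k)$ is strictly increasing on $[k_\eta,\hat k]$. Since $k-\theta M(k)$ is also strictly increasing,
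\[
k_\eta-\theta\tau_q(k_\eta)<\hat k-\theta\big(M(\hat k)-\eta\big)=\beta<\hat k-\theta\tau_q(\hat k).
\]
This gives the unique root $k_\beta(q)$.

For positive $k\in[k_\eta,k_\beta(q)]$, the pair $(k,\tau_q(k))$ satisfies (C), (P) and (I$_q$). Conversely, let $(k,t)$ satisfy these conditions, so that $k\le\hat k$. If $k<k_\eta$, then $t\le M(k)-\eta<\tau_q(k_\eta)\le T(q)$. If $k\ge k_\eta$, then $t\le\tau_q(k)$ and $k-\theta\tau_q(k)\le k-\theta t\le\beta$, so $k\le k_\beta(q)$. This identifies the maximizing pairs. Also $0<T(q)\le M(k_\beta(q))-\eta<\hat t$.

For $k\ge k_\eta$, the value $\tau_q(k)$ is nonincreasing in $q$. Hence so is $k_\beta(q)$, and so is $T(q)$.\qed
\end{proof}

\noindent\textbf{Lemma \ref{lem:peak}}
\begin{proof}
The function $Q_1=M$ is strictly increasing. For $s\in[0,1)$ let $v=1/(1-s)$, which ranges over $[1,\infty)$. By \eqref{eq:dQ}, $Q_s'$ has the sign of $v-g$. Now $\max(g,1)$ is nondecreasing if and only if there are no $v\ge1$ and $x<x'$ with $g(x)>v>g(x')$. So Assumption~\ref{ass} is equivalent to the following statement: for every $s\in[0,1)$, the derivative $Q_s'$ is never negative at one point and positive at a later one, and it does not vanish on a nondegenerate interval.

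Suppose this holds. Then $Q_s$ is strictly increasing and afterwards strictly decreasing, where either part may be absent. So it is strictly quasi-concave. Let $0<x<y<x'\le\hat k$, and put $t=\min(\tau_q(x),\tau_q(x'))$ and $s=t/q\in[0,1)$. By \eqref{eq:level}, $Q_s\ge t+s\eta$ at $x$ and $x'$. Hence $Q_s(y)>t+s\eta$, that is, $\tau_q(y)>t$. Thus $\tau_q$ is strictly quasi-concave on $(0,\hat k]$. It is positive there and vanishes at $0$. So it increases strictly up to a unique maximizer $k^\circ(q)>0$ and decreases strictly afterwards. This gives \eqref{eq:median}, and \eqref{eq:dtau} gives the equation for an interior maximizer.

Suppose instead that the statement fails for some $s$. If $Q_s$ is constant on an interval, take $k_1<k_2$ in it. Otherwise $Q_s'(x)<0<Q_s'(x')$ for some $x<x'$. The minimum of $Q_s$ on $[x,x']$ is then below $c=\min(Q_s(x),Q_s(x'))$. Let $(k_1,k_2)$ be a connected component of $\{k\in(x,x'):Q_s(k)<c\}$. Then $Q_s(k_1)=Q_s(k_2)=c$, as required.\qed
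\end{proof}

\noindent\textbf{Theorem \ref{thm:main}}
\begin{proof}
\emph{Part (a).}
By Proposition~\ref{prop:ceiling} and the monotonicity of $\nu$, an admissible pair can exist only if $M(\beta)>\eta$ and $\nu(\hat t)>0$. The latter means that $a>0$ or $\kappa\le\hat t$. By Proposition~\ref{prop:reduce}, this proves necessity. Assume now that both conditions hold. It suffices to find the admissible pairs with the largest $t$.

If $L(\hat k)\le\eta$, then $(\hat k,\hat t)$ is admissible by Proposition~\ref{prop:ceiling}, because $\hat t\le t_0$ implies $\kappa\ge\hat t$. It is the unique maximizer. Here $t_1=t_2=\hat t$ and $K(\infty)=K(\kappa)=\{\hat k\}$, so regime (ii) does not occur and the claims hold. From now on let $L(\hat k)>\eta$.

\emph{Regime (i).}
The admissible pairs with $t>t_0$ are those with $t>t_0$ that satisfy (C), (P) and (I$_\infty$). As $t_1>t_0$, Lemma~\ref{lem:choice} shows that the maximizers are $(k,t_1)$ with $k\in K(\infty)$.

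In the other two regimes $t_1\le t_0$, so the same lemma shows that no admissible pair has $t>t_0$.

\emph{Regime (iii).}
If $\kappa>\hat t$, then $a>0$, so $\nu$ is positive. Every pair satisfying (C), (P) and (I$_\kappa$) has $t\le t_2\le t_0$. These pairs are therefore exactly the admissible ones, and the maximizers are $(k,t_2)$ with $k\in K(\kappa)$. If $\kappa\le\hat t$, then $\hat t=t_2\le\kappa-a$ forces $a=0$ and $t_0=\kappa=\hat t$. At $t=\kappa$, condition (I$_\kappa$) coincides with (P). So the unique maximizer is $(\hat k,\hat t)$, in agreement with $K(\kappa)=\{\hat k\}$.

\emph{Regime (ii).}
Here $t_0>0$ and $\nu(t_0)=1$. It suffices to show that $(k,t_0)$ satisfies (C), (P) and (I$_\kappa$) for all $k$ in a nondegenerate interval. Indeed, then $t^\ast=t_0$, and by \eqref{eq:recover} the rate is strictly decreasing in $k$ at fixed $t$.

Let $a=0$. Then $t_0=\kappa<t_2\le\hat t$, and (I$_\kappa$) coincides with (P). The conditions are $k\le\beta+\theta\kappa$ and $M(k)\ge\kappa+\eta$. They define a nondegenerate interval because $h(\kappa)>0$, with $h$ as in \eqref{eq:h}.

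Let $a>0$. There is a pair $(k',t')$ satisfying (C), (P) and (I$_\kappa$) with $t_0<t'\le\kappa$. If $\kappa>\hat t$, take $t'=t_2$ and $k'\in K(\kappa)$. Otherwise take $t'=\kappa$ and $k'=\beta+\theta\kappa$, using $h(\kappa)\ge0$. Put $w=t'/k'$. We show that all three conditions hold strictly at $(t_0/w,t_0)$.
\begin{itemize}
\item For $0<y<t'$ we have $y/w-\theta y=(y/t')(k'-\theta t')<\beta$. So (C) is strict.
\item By \eqref{eq:J}, $J(t_0)>J(t')\ge0$. So (I$_\kappa$) is strict.
\item Suppose that $\pi'(t_0)>0$. The maximizer $y$ of $\pi$ on $[t_0,t']$ then has $y>t_0$, $\pi'(y)\ge0$ and $\pi(y)\ge\pi(t')\ge0$. Thus $(y/w,y)$ satisfies (C), (P) and (I$_\infty$), which contradicts $t_1\le t_0$. Hence $\pi'(t_0)\le0$, and strict concavity gives $\pi(t_0)>\pi(t')\ge0$. So (P) is strict.
\end{itemize}
By continuity, the conditions hold at $(k,t_0)$ for all $k$ near $t_0/w$.

In the three regimes $t^\ast$ equals $t_1$, $t_0$ and $t_2$ respectively, which is the median in each case. The values of $n$ follow from \eqref{eq:nu}.

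\emph{Part (b).}
By Lemma~\ref{lem:peak}, or by definition, $K(\infty)$ and $K(\kappa)$ are singletons. This gives uniqueness in regimes (i) and (iii). In regime (ii), conditions (C) and (P) at $t=t_0$ define a compact interval of positive $k$. Condition (I$_\kappa$) reads $Q_s(k)\ge t_0+s\eta$ with $s=t_0/\kappa\in(0,1]$, and it cuts out a closed subinterval by Lemma~\ref{lem:peak}. The rate is continuous and strictly decreasing in $k$. By \eqref{eq:G} and \eqref{eq:U}, $G$ is constant in $k$ and $U$ is strictly increasing in $k$.

\emph{Part (c).}
Take $s,k_1,k_2$ from Lemma~\ref{lem:peak}. Choose $u$ so that $\eta=L(k_1)$, and set
\[
t=\rho(k_1),\qquad \beta=k_2-\theta t,\qquad q=t/s\quad(q=\infty\text{ if }s=0).
\]
Then $\beta>0$, because $t<k_1<k_2$. The equality $Q_s(k_2)=Q_s(k_1)$ reads
\begin{equation}\label{eq:equal}
\rho(k_2)+s\big(L(k_2)-\eta\big)=t.
\end{equation}
Hence $h(t)=(1-s)(L(k_2)-\eta)>0$. It follows that $M(\beta)>\eta$, $\hat t>t$, $\hat k>k_2$ and $L(\hat k)>\eta$.

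We next check that $q>\hat t$. This is clear if $s=0$. If $s>0$, the concavity of $M$, the bound $\theta<1<k_2/t$ and \eqref{eq:equal} give
\begin{align*}
M(\beta+\theta q)&\le M(k_2)+\theta S(k_2)(q-t)\\
&<M(k_2)+\rho(k_2)\Big(\frac1s-1\Big)=L(k_2)+\frac{\rho(k_2)}s=q+\eta.
\end{align*}
So $h(q)<0$, that is, $q>\hat t$.

Lemma~\ref{lem:choice} now applies with $k_\eta=k_1$. Since $Q_s(k_1)=t+s\eta$, relation \eqref{eq:level} shows that $\tau_q\le t$ on $[k_1,k_2]$, with equality at both ends. In particular $k_2-\theta\tau_q(k_2)=\beta$, so $k_\beta(q)=k_2$. Therefore $T(q)=t$ and $k_1,k_2\in K(q)$.

If $s=0$, take $\gamma=0$. This gives regime (i). If $s>0$, choose $\gamma,\zeta,r$ so that $\kappa=q$, and then $\alpha$ so that $0<a<q-t$. Then $t_0>t=t_2$, which gives regime (iii). In both cases part (a) shows that $k_1$ and $k_2$ yield distinct active equilibria.\qed
\end{proof}

\noindent\textbf{Corollary \ref{cor:free}}
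\begin{proof}
With $\gamma=0$ we have $\kappa=0$ and $t_0\le0$, so regime (i) applies whenever $M(\beta)>\eta$. The function $\tau_\infty=\rho=Q_0$ is strictly quasi-concave and tends to $0$ at both ends. So $k^\ast$ exists, and the maximizer of $\rho$ on $[k_\eta,k_\beta(\infty)]$ is the stated median. The formulas for $\delta$ and $F$ follow from \eqref{eq:recover}.

Conditions \eqref{eq:interior} are (P) and (C) at $(k^\ast,\rho(k^\ast))$, so they are necessary. If they hold, this pair is admissible. It is optimal because (I$_\infty$) bounds every admissible fee by $\rho(k^\ast)$. Finally $g(k^\ast)=1$ by \eqref{eq:dQ}, and \eqref{eq:mills} gives the log-normal formula.\qed
\end{proof}

\noindent\textbf{Corollary \ref{cor:secure} and Eq.~\eqref{eq:ratio}}
\begin{proof}
(a) As $\kappa>0$ and $h$ is strictly decreasing, the conditions $M(\beta)>\eta$ and $\kappa\le\hat t$ together are equivalent to $h(\kappa)\ge0$. Multiply by $e^b-1=\theta e^b$ and use $y=\theta\kappa$ to obtain \eqref{eq:criterion}.

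(b) Consider the unrestricted game with $(\kappa,a)$ replaced by $(t_0,0)$. Its security constraint is that $n=0$ or $t\ge t_0$, as in the restricted game. Every feasible position with $n>0$ can be scaled to $n=1$, and both $U-u$ and $G$ are linear in $n$. So the two games have the same active equilibria. Theorem~\ref{thm:main} gives existence exactly when $t_0\le\hat t$. In that case $T(t_0)=\hat t$, and the median is $\max(t_1,t_0)$.

For \eqref{eq:ratio}, let $\eta=0$. Then $M(\beta)\le\hat t\le m$ by \eqref{eq:that}, so $\hat t\to m$. For large $\beta$, Corollary~\ref{cor:free} gives
\[
t_1=\rho(k^\ast)=e^{\mu+\sigma z^\ast}\phi(z^\ast)/\sigma=m\,\phi(\sigma-z^\ast)/\sigma.
\]
At $\sigma=2\phi(0)$ we have $z^\ast=0$, and the limit is $2e^{\sigma^2/2}=2e^{1/\pi}$.\qed
\end{proof}

\noindent\textbf{Corollary \ref{cor:hump}}
\begin{proof}
The function $T$ is nonincreasing with values in $[t_1,\hat t]$. Hence $t_1+a\le\bar\kappa\le\hat t+a$. Moreover $t_0<t_2$ for $\kappa<\bar\kappa$, and $t_0>t_2$ for $\kappa>\bar\kappa$. If $a=0$, then $\bar\kappa=\hat t$. Theorem~\ref{thm:main} and \eqref{eq:G} now give the first two formulas. For $\kappa>\bar\kappa$ they give
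\[
G=\theta\bar N\,\frac{a\,T(\kappa)}{\kappa-T(\kappa)},
\]
which is nonincreasing and tends to $0$. This includes the case $a=0$, in which no pair is admissible.

Suppose that $U>u$ in an equilibrium without attacks. Then $L(\hat k)>\eta$, because the vault's surplus is zero at $(\hat k,\hat t)$. The equilibrium is $(k,\rho(k))$ with $k\in K(\infty)$, and \eqref{eq:U} gives $L(k)>\eta$. Let $q=\hat t+a+1$. Since $k\le k_\beta(\infty)\le k_\beta(q)$, we have $T(q)\ge\tau_q(k)>\rho(k)=t_1$. The value $\kappa=a+T(q)$ is less than $q$, so $\kappa-a=T(q)\le T(\kappa)$. Hence $\bar\kappa\ge a+T(q)>a+t_1$.\qed
\end{proof}

\end{document}
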